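# Exact Estimation for Markov Chains that Contract in the First Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glynn and Rhee constructed unbiased estimators, with finite variance and finite expected cost, for equilibrium expectations of Lipschitz functions of iterated random maps that contract in mean square. We study maps that contract only in the first moment. If the metric can be evaluated, such an estimator exists whenever the one-step growth factor $R$ of the state has $\mathbf E R^2(\log^* R)^\gamma$ uniformly bounded for some $\gamma>1$, where $\log^*$ is the iterated logarithm. This covers chains for which even a perfect equilibrium sample has infinite variance. The threshold is exact: for $\gamma=1$ there is a family of chains on which no simulation algorithm has all three properties, although time averages converge at the square root rate. If the metric cannot be evaluated, mean square contraction cannot be replaced by $p$th moment contraction for any $p<2$.

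## 1. Introduction

An equilibrium expectation of a Markov chain can often be estimated without bias even when the equilibrium distribution cannot be sampled. Glynn and Rhee (2014) called this *exact estimation*. Their first theorem concerns a chain $X_n=\varphi_n(X_{n-1})$ driven by independent and identically distributed (iid) random maps of a metric space $(S,\rho)$. It assumes that a single step has a finite second moment and that

$$\mathbf E\rho^2(\varphi_1(y),\varphi_1(z))\le b\,\rho^2(y,z)\qquad\text{for some } b<1. \tag{1.1}$$

For Lipschitz $f$, it yields an unbiased estimator of $\mathbf Ef(X_\infty)$ with finite variance and finite expected cost. We call an estimator with these three properties a *square root estimator*.

The expectation $\mathbf Ef(X_\infty)$ already exists, and is approached geometrically fast, when the maps contract in the first moment. The extensions of the theorem known to us nevertheless retain second moment hypotheses on the long-run behavior of the chain. Agapiou, Roberts and Vollmer (2018) and Kahalé (2024) require coupled differences to decay in mean square. Jacob, O'Leary and Atchadé (2020) and Douc et al. (2022) require more than two moments of $f$. Papp and Power (2026), building on Joulin and Ollivier (2010), control time averages, bias and running time under first moment contraction, but return to mean square contraction for the variance of the debiasing term (their Proposition 2.10). The gap matters, since (1.1) excludes every GARCH-type recursion whose equilibrium has finite mean and infinite variance.

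We determine how far the theorem extends under first moment contraction. An algorithm that can evaluate $\rho$ needs moment information about only a single step. One sufficient condition is (1.1) with an arbitrary finite $b$, together with a second moment for the first step (Theorem 1). Another is a uniform bound on $\mathbf ER^2(\log^*R)^\gamma$ for some $\gamma>1$, where $R$ is the factor by which one step enlarges the state (Theorem 2). Both allow $f(X_\infty)$ to have infinite variance, in which case exact estimation can converge faster than an average of perfect samples.

Two lower bounds accompany these results. With $\gamma=1$, no algorithm gives a square root estimator for all chains in a certain family, even if it may simulate from arbitrary states and reuse its maps (Theorem 3). Time averages have mean square error at most $2/n$ throughout that family, so the obstruction comes from unbiasedness. Moreover, for algorithms that do not evaluate $\rho$, as is the case for Glynn and Rhee's, the exponent 2 in (1.1) cannot be lowered (Theorem 4).

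Our constructions use classical devices: randomized truncation (McLeish, 2011; Rhee and Glynn, 2015), the weighted selection of Rosenbluth and Rosenbluth (1955), and splitting (Kahn and Harris, 1951). The lower bounds combine two-point comparisons with Baire's theorem. One of them uses a slowly revealed secret, in the manner of Nemirovski and Yudin (1983). Earlier impossibility results in this area concern exact simulation (Asmussen, Glynn and Thorisson, 1992) and nonnegative unbiased estimation (Jacob and Thiery, 2015).

Sections 2 and 3 construct the two estimators, Sections 4 and 5 prove the lower bounds, and Section 6 works out an example in closed form.

## 2. Exact Estimation by Resampling the Coupling

Let $(S,\rho)$ be complete and separable, fix $x\in S$, and let $\varphi,\varphi_1,\varphi_2,\ldots$ be iid, jointly measurable random maps of $S$. Write $X_n^y=(\varphi_n\circ\cdots\circ\varphi_1)(y)$, $X_n=X_n^x$, and $Pg(y)=\mathbf Eg(\varphi(y))$. Our standing assumptions are that $\mathbf E\rho(\varphi(x),x)<\infty$ and that, for some $a\in(0,1)$ and $\kappa<\infty$,

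$$\mathbf E\rho(\varphi(y),\varphi(z))\le a\rho(y,z),\qquad |f(y)-f(z)|\le\kappa\rho(y,z) \tag{2.1}$$

for all $y,z\in S$. The transition kernel then contracts the Wasserstein distance of order one. By Banach's fixed point theorem, $X_n$ converges weakly to a stationary distribution $\pi$ with a finite first moment. Iterating (2.1) and using $\pi P^jg=\pi g$, we obtain for Lipschitz $g$

$$\operatorname{Lip}(P^jg)\le a^j\operatorname{Lip}(g),\qquad |P^jg(x)-\pi g|\le a^j\operatorname{Lip}(g)\int\rho(x,y)\,\pi(dy). \tag{2.2}$$

An *algorithm* proceeds in steps. At each step it chooses an index $l$ and a state $y\in S$, and receives $\varphi_l(y)$. After $T$ steps it stops and outputs $Z$. All of its decisions are measurable functions of an independent random seed and the answers received so far. It knows $S$, $x$ and $f$ and, except in Section 5, also $\rho$. Its cost is $T$.

If $\mathbf EZ=\pi f$, $\operatorname{var}Z<\infty$ and $0<\mathbf ET<\infty$, then the average $\bar Z(c)$ of the iid replicates completed within a budget $c$ satisfies

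$$c^{1/2}(\bar Z(c)-\pi f)\Rightarrow\sqrt{\mathbf ET\cdot\operatorname{var}Z}\;N(0,1)$$

as $c\to\infty$ (Glynn and Whitt, 1992).

Glynn and Rhee compare $X_k$ with $\tilde X_{k-1}=(\varphi_k\circ\cdots\circ\varphi_2)(x)$, which has the law of $X_{k-1}$. Under (2.1), the mean distance between these two states decays geometrically, but its second moment may grow geometrically. We can prevent this growth by averaging several expansion factors at each step. Suppose that, for some $v<\infty$ and all $y,z$,

$$\operatorname{var}\rho(\varphi(y),\varphi(z))\le v\rho^2(y,z),\qquad s^2:=\mathbf E\rho^2(\varphi(x),x)<\infty. \tag{2.3}$$

Fix an integer $m$ so large that $\beta:=(a^2+v/m)^{1/2}<1$.

Start with $(Y_1,Y_1')=(\varphi(x),x)$ and $U_1=\rho(Y_1,Y_1')$. Given $(Y_k,Y_k',U_k)$ with $U_k>0$, draw $m$ fresh maps $\varphi^{(1)},\ldots,\varphi^{(m)}$ and put

$$D_l=\rho(\varphi^{(l)}(Y_k),\varphi^{(l)}(Y_k')),\qquad U_{k+1}=U_k\,\frac{D_1+\cdots+D_m}{m\,\rho(Y_k,Y_k')}.$$

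Select $l$ with probability proportional to $D_l$, and apply $\varphi^{(l)}$ to both states to obtain $(Y_{k+1},Y_{k+1}')$. For Lipschitz $g$, set

$$\Delta_k(g)=U_k\,\frac{g(Y_k)-g(Y_k')}{\rho(Y_k,Y_k')}.$$

If some $U_k$ vanishes, the procedure ends and $U_j=\Delta_j(g)=0$ for $j\ge k$. The selection can be made sequentially, so only a bounded number of states must be stored.

Averaging $\Delta_{k+1}(g)$ over the selected index gives

$$\frac{U_k}{m\,\rho(Y_k,Y_k')}\sum_{l=1}^m\big[g(\varphi^{(l)}(Y_k))-g(\varphi^{(l)}(Y_k'))\big].$$

Averaging next over the fresh maps gives $\Delta_k(Pg)$. By induction,

$$\mathbf E\Delta_k(f)=\mathbf E\Delta_1(P^{k-1}f)=P^kf(x)-P^{k-1}f(x).$$

By (2.1) and (2.3), we also have $\mathbf EU_{k+1}^2\le\beta^2\,\mathbf EU_k^2$. Hence $\|\Delta_k(f)\|_2\le\kappa s\beta^{k-1}$.

Let $N$ be independent of everything else, with $\mathbf P(N\ge k)=\beta^{k-1}$ for $k\ge1$, and output

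$$Z=f(x)+\sum_{k\ge1}\frac{\Delta_k(f)\,\mathbb I(N\ge k)}{\beta^{k-1}}. \tag{2.4}$$

The $k$th summand has $L^2$ norm at most $\kappa s\beta^{(k-1)/2}$. The series therefore converges in $L^2$, and $\|Z-f(x)\|_2\le2\kappa s/(1-\beta)$. By (2.2), $\mathbf EZ=\pi f$. Since $T\le2mN$, we arrive at our first result.

**Theorem 1.** *Assume (2.1) and (2.3), and choose $m$ with $\beta^2=a^2+v/m<1$. Then (2.4) is a square root estimator of $\pi f$, and*

$$\mathbf ET\cdot\operatorname{var}Z\le\frac{8m\kappa^2s^2}{(1-\beta)^3}.$$

The hypotheses of Glynn and Rhee imply those of Theorem 1, with $a=\sqrt b$ and $v=b$. For $m=1$, the $\Delta_k(f)$ are their coupled differences.

## 3. Exact Estimation under a One-Step Moment Condition

Condition (2.3) can fail when nearby states are occasionally sent far apart, as happens with acceptance and rejection steps. We now replace it by a condition that does not involve the coupling.

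Let $e_0=1$ and $e_{i+1}=2^{e_i}$, and define $\log^*t=\min\{i\ge1:t\le e_i\}$. Put

$$V(y)=1+\rho(x,y),\qquad R(y)=V(\varphi(y))/V(y).$$

In this section we assume (2.1) and, for some $\gamma>1$,

$$\sup_{y\in S}\mathbf E\big[R(y)^2(\log^*R(y))^\gamma\big]<\infty. \tag{3.1}$$

A uniform bound on any moment of $R(y)$ above the second implies (3.1).

We may take $f(x)=0$. The letter $C$ denotes finite constants that depend only on the chain, $f$ and $\gamma$. Write $\ell(t)=(\log^*t)^\gamma$. Because $e_i^2\le e_{i+1}$, we have $\log^*(st)\le1+\max(\log^*s,\log^*t)$, and so

$$\ell(st)\le2^\gamma\ell(s)\ell(t). \tag{3.2}$$

We first gain slightly more than one moment in equilibrium. By (2.1), $\mathbf ER(y)\le a+C/V(y)$. By Hölder's inequality,

$$\mathbf ER(y)^{1+\epsilon}\le(\mathbf ER(y))^{1-\epsilon}(\mathbf ER(y)^2)^\epsilon.$$

For sufficiently small $\epsilon>0$, the right side is bounded by a constant $a'<1$ when $V(y)$ is large, and it is bounded for all $y$. Thus $PV^{1+\epsilon}\le a'V^{1+\epsilon}+C$. Iteration and weak convergence give

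$$\mathbf EV(X_j^y)^{1+\epsilon}\le CV(y)^{1+\epsilon}\quad(j\ge0,\ y\in S),\qquad \pi V^{1+\epsilon}<\infty. \tag{3.3}$$

**Cutting $f$ into layers.** Set $t_0=0$ and $t_i=2^{e_i^2}$ for $i\ge1$. For $i\ge0$, set

$$n_i=e_{i+1}^3,\qquad\lambda_i=(i+1)^\gamma.$$

Let $[f]_i$ be $f$ truncated to $[-t_i,t_i]$, and put $f_i=[f]_{i+1}-[f]_i$. Each $f_i$ is a nondecreasing function of $f$, is bounded by $t_{i+1}$ in absolute value, and vanishes where $|f|\le t_i$. Consequently,

$$\sum_if_i=f,\qquad\sum_i|f_i|=|f|,\qquad\sum_i|f_i(y)-f_i(z)|=|f(y)-f(z)|. \tag{3.4}$$

Since $t_i\ge e_{i+1}$ for $i\geq 1$, and $|f|\le\kappa V$,

$$f_i(y)\ne0\quad\text{implies}\quad\lambda_i\le\ell(|f(y)|)\le C\ell(V(y)). \tag{3.5}$$

Also, (3.3) and Markov's inequality give

$$|P^jf_i(x)|\le C(1+t_i)^{-\epsilon}\qquad\text{for all } i,j. \tag{3.6}$$

**Estimating one layer.** Fix $i$ and write $n=n_i$. We estimate $\pi f_i-P^nf_i(x)$ by the tail of the Glynn–Rhee series,

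$$G_i=\sum_{j=1}^Nj^2\big[f_i(X_{n+j})-f_i(\tilde X_{n+j-1})\big],$$

where $N$ is independent and $\mathbf P(N\ge j)=j^{-2}$. The bracket is bounded by $2t_{i+1}$ and has first absolute moment at most $Ca^{n+j}$. Its second moment is therefore at most $Ct_{i+1}a^{n+j}$. By Minkowski's inequality the series converges in $L^2$, and

$$\mathbf EG_i=\pi f_i-P^nf_i(x),\qquad\mathbf EG_i^2\le Ct_{i+1}a^n. \tag{3.7}$$

Its expected cost is at most $2n+4$.

We estimate $P^nf_i(x)$ by splitting. Put $\nu_k=n^2/(n-k+1)^2$ for $0\le k\le n$. Generation 0 consists of a Poisson number of particles at $x$, with mean $\nu_0$. Each particle of generation $k<n$, at $y$ say, moves to $z=\varphi(y)$ using its own fresh map. It then leaves at $z$ an independent Poisson number of children, with mean

$$\frac{\nu_{k+1}V(z)}{\nu_kV(y)}.$$

For a function $g$, let

$$\mu_k(g)=\sum_{y\text{ in generation }k}\frac{g(y)}{\nu_kV(y)},$$

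and put $B_i=\mu_n(f_i)$.

Given generations $0,\ldots,k$, the mean of $\mu_{k+1}(g)$ is $\mu_k(Pg)$. Hence $\mathbf E\mu_k(g)=P^kg(x)$ for $g$ bounded or nonnegative. In particular, $\mathbf EB_i=P^nf_i(x)$. Taking $g=V$ shows that the expected total number of particles is

$$\sum_{k=0}^n\nu_kP^kV(x)\le Cn^2.$$

**Combining the layers.** Let $p_i=1/(\lambda_in_i^2)$, and note that $\sum_ip_i<1$. With probability $p_i$, output

$$Z=(B_i+G_i)/p_i. \tag{3.8}$$

With the remaining probability, output 0. Because $\gamma>1$,

$$\mathbf ET\le C\sum_ip_in_i^2=C\sum_i(i+1)^{-\gamma}<\infty.$$

It remains to show that

$$\mathbf EZ^2=\sum_i\lambda_in_i^2\,\mathbf E(B_i+G_i)^2<\infty. \tag{3.9}$$

Once this is known, $Z$ is integrable, and (3.4) gives $\mathbf EZ=\sum_i\pi f_i=\pi f$.

**The second moment of one layer.** Write $g_j=P^jf_i$. The sequence $\mu_k(g_{n-k})$, $0\le k\le n$, is a martingale that ends at $B_i$. Its initial variance is $g_n(x)^2/\nu_0$.

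Consider a particle of generation $k$ at $y$, and put $j=n-k-1$. By conditioning on its move, we find that the contribution of its children to the next term has variance

$$\frac1{\nu_kV(y)}\left[\frac{\operatorname{var}g_j(\varphi(y))}{\nu_kV(y)}+\frac{P(g_j^2/V)(y)}{\nu_{k+1}}\right].$$

Different particles contribute independently, given the past. Summing over particles and generations yields

$$n^2\operatorname{var}B_i=\sum_{j=0}^n(j+1)^2P^{n-j}\Big(\frac{g_j^2}V\Big)(x)+\sum_{j=0}^{n-1}(j+2)^2P^{n-j-1}\Big(\frac{\operatorname{var}g_j(\varphi(\cdot))}V\Big)(x).$$

Define

$$h_{ij}=P^jf_i-P^jf_i(x),\qquad u_{ij}=\frac{P(h_{ij}^2)}V+P\Big(\frac{h_{ij}^2}V\Big).$$

We have $g_j^2\le2g_j(x)^2+2h_{ij}^2$, $\operatorname{var}g_j(\varphi(\cdot))\le P(h_{ij}^2)$, and $h_{in}(x)=0$. Together with (3.6), these give

$$n^2\,\mathbf EB_i^2\le Cn^3(1+t_i)^{-2\epsilon}+2\sum_{j=0}^{n-1}(j+2)^2P^{n-j-1}u_{ij}(x). \tag{3.10}$$

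Different layers use different horizons $n$. To add their contributions, we replace the last terms by their equilibrium values.

Say that $g$ has *size* at most $L$ if $\operatorname{Lip}(g)\le L$ and $|g|\le LV$. In that case $Pg$ has size at most $CL$. Also $\operatorname{Lip}(g/V)\le2L$, because $V\ge1$ is 1-Lipschitz. Now $|h_{ij}|\le2t_{i+1}$, $h_{ij}(x)=0$ and $\operatorname{Lip}(h_{ij})\le\kappa a^j$. Thus $h_{ij}^2$ has size at most $Ct_{i+1}a^j$, and $\operatorname{Lip}(u_{ij})\le Ct_{i+1}a^j$. By (2.2),

$$P^{n-j-1}u_{ij}(x)\le\pi u_{ij}+Ct_{i+1}a^n.$$

Combining this with (3.7) and (3.10), we obtain

$$n_i^2\,\mathbf E(B_i+G_i)^2\le Cn_i^3\big[(1+t_i)^{-2\epsilon}+t_{i+1}a^{n_i}\big]+4\sum_{j\ge0}(j+2)^2\pi u_{ij}. \tag{3.11}$$

**Summing over the layers.** For $i\ge1$, the first term on the right of (3.11) is at most

$$C\,2^{9e_i-2\epsilon e_i^2}+C\,e_{i+1}^9\,2^{e_{i+1}^2}a^{e_{i+1}^3}.$$

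This remains summable after multiplication by $\lambda_i$.

For the second term, fix $z$ and $j$. Put $D=\rho(X_j^z,X_j)$ and $W=V(X_j^z)+V(X_j)$, so that $D\le W$. By (3.4) and (3.5),

$$\sum_i\sqrt{\lambda_i}\,|h_{ij}(z)|\le\mathbf E\sum_i\sqrt{\lambda_i}\,|f_i(X_j^z)-f_i(X_j)|\le C\,\mathbf E\big[D\sqrt{\ell(W)}\big].$$

By the Cauchy–Schwarz inequality, the square of the last expectation is at most $\mathbf ED\cdot\mathbf E[W\ell(W)]$. Here $\mathbf ED\le a^jV(z)$. Moreover, (3.2) and (3.3) give

$$\mathbf E[W\ell(W)]\le CV(z)\ell(V(z))\,\mathbf E\big[1+(W/V(z))^{1+\epsilon}\big]\le CV(z)\ell(V(z)).$$

Therefore

$$\sum_i\lambda_ih_{ij}(z)^2\le Ca^jV(z)^2\ell(V(z)).$$

Substitute $z=\varphi(y)$ and use (3.1) and (3.2):

$$\sum_i\lambda_iu_{ij}(y)\le Ca^jV(y)\,\mathbf E\big[(R(y)^2+R(y))\,\ell(R(y)V(y))\big]\le Ca^jV(y)\ell(V(y)).$$

The function $V\ell(V)$ is $\pi$-integrable by (3.3). It follows that

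$$\sum_i\lambda_i\sum_j(j+2)^2\pi u_{ij}\le C\sum_j(j+2)^2a^j<\infty.$$

This establishes (3.9), and with it the following theorem.

**Theorem 2.** *Assume (2.1), and assume (3.1) for some $\gamma>1$. Then (3.8), applied to $f-f(x)$ and with $f(x)$ added back, is a square root estimator of $\pi f$. The algorithm uses $\gamma$, but needs no knowledge of $a$, $\kappa$, or the value of the supremum in (3.1).*

We have made no attempt to keep the constants of this estimator small. Its purpose is to locate the threshold.

## 4. A Matching Lower Bound

We now show that Theorem 2 fails at $\gamma=1$, whatever algorithm is used. In our examples, a rare jump of size $J$ is possible only very near an unknown fixed point. An algorithm needs order $\log J$ steps to get that close, while runs longer than $J^3$ are too rare to help. Each jump size therefore forces some expected work between those two times, and these amounts have an infinite sum.

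For $u,u'\in\{0,1\}^{\mathbb N}$, let $|u\wedge u'|$ be the length of their longest common prefix. Take

$$S=\{0,1\}^{\mathbb N}\times\mathbb Z_+,\qquad\rho\big((u,j),(u',j')\big)=4^{-|u\wedge u'|}+|j-j'|,$$

with $f(u,j)=j$ and $x=(00\cdots,0)$. Define

$$d_1=4,\qquad J_i=4^{d_i},\qquad d_{i+1}=4J_i^3,\qquad J_0=d_0=0.$$

The chains are indexed by $w\in\{0,1\}^{\mathbb N}$ and by $\tau$ in the complete metric space

$$\Theta=\Big\{\tau\in\ell^1:\ \tau_i\ge0,\ \sum_{i\ge1}\tau_i\le1\Big\}.$$

Call $|u\wedge w|$ the *depth* of the state $(u,j)$. If the depth is $k<\infty$, let $\psi_w(u)=(w_1,\ldots,w_{k+1},0,0,\ldots)$. Let $\psi_w(w)=w$.

Each map has a random *type* $I$, with $\mathbf P(I=i)=\tau_i/(iJ_i^2)$ for $i\ge1$. The remaining probability, which exceeds $1/2$, is assigned to type 0. The map is

$$\varphi(u,j)=\big(\psi_w(u),\ J_I\,\mathbb I(|u\wedge w|\ge d_I)\big). \tag{4.1}$$

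**Verifying the hypotheses.** Two states of equal depth have the same image. If the depths differ and the smaller is $k$, then the states are at distance at least $4^{-k}$. The first coordinates of their images share at least $k+1$ digits. The expected absolute difference of the second coordinates is at most

$$\sum_{i:\,d_i>k}\frac{\tau_i}{iJ_i}\le4^{-k-1}.$$

Thus (2.1) holds with $a=1/2$ and $\kappa=1$.

For $i\ge1$, we have $d_{i+1}=2^{6d_i+2}$, so $\log^*d_{i+1}\le\log^*d_i+3$. Hence $\log^*(2+J_i)\le Ci$, with $C$ absolute. Since $R(y)\le2+J_I$, condition (3.1) holds with $\gamma=1$, uniformly in $(w,\tau)$.

The equilibrium is the law of $(w,J_I)$, so

$$\pi f=\sum_i\frac{\tau_i}{iJ_i}. \tag{4.2}$$

The first coordinate of $X_k$ is deterministic, and $X_k$ has depth at least $k$. The variables $f(X_k)$, $k\ge1$, are therefore independent, with variance at most 1 and bias at most $4^{-k}$. Their average over $k\le n$ has mean square error at most $2/n$.

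Suppose now that some algorithm gives a square root estimator for every $(w,\tau)$.

**Choosing $w$.** Let $F_i$ be the event that one of the first $d_i/4$ steps evaluates a map at a state of depth at least $d_i$. Fix $\tau$, and let $w$ consist of independent fair bits. Let $L_n$ be one plus the greatest depth queried in the first $n$ steps, with $L_n=0$ if there has been no query.

Given the seed and the types of all maps, the first $n$ steps can be carried out by reading just the first $L_n$ digits of $w$. The unread digits remain independent and fair. The next query either disagrees with a digit already read, or causes digits to be read until the first disagreement. Hence $L_n$ is stochastically dominated by a sum of $n$ independent geometric variables with mean 2. By Hoeffding's inequality,

$$\int\mathbf P_{w,\tau}(F_i)\,dw\le\mathbf P\big(\operatorname{Bin}(d_i,1/2)<d_i/4\big)\le e^{-d_i/8}.$$

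Let $\Theta_0$ be a countable dense subset of $\Theta$ whose members satisfy $\sum_i\tau_i<1$. By Fubini's theorem, we can fix one $w$ for which

$$\sum_id_i\,\mathbf P_{w,\tau}(F_i)<\infty\qquad\text{for every }\tau\in\Theta_0. \tag{4.3}$$

We drop $w$ from the notation.

**Choosing $\tau$.** Because the maps are iid, we may assume that the algorithm numbers them in order of first use. Its first $n$ steps then involve only the first $n$ types, whose joint law is continuous in $\tau$ in total variation. Hence

$$\mathbf E_\tau(Z^2+T)=\sup_n\mathbf E_\tau\big[(\min(Z^2,n)+T)\,\mathbb I(T\le n)\big]$$

is a lower semicontinuous function of $\tau$. It is finite by assumption. By Baire's theorem, it is bounded by some $K$ on a nonempty open subset $O$ of $\Theta$.

Choose $\tau\in O\cap\Theta_0$. There is an $\eta>0$ such that, for every $i$, the point $\tau^{(i)}$ obtained by adding $\eta$ to $\tau_i$ also belongs to $O$.

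**The work forced by each jump size.** Put $q_i=\eta/(iJ_i^2)$. Starting from maps with parameter $\tau$, independently change each map of type 0 into type $i$ with probability $q_i/\mathbf P_\tau(I=0)\le2q_i$. The resulting maps are iid with parameter $\tau^{(i)}$.

Run the algorithm on both sequences of maps with the same seed, obtaining outputs $Z$ and $Z'$. The runs coincide outside the event $A_i$ that the first run evaluates a changed map at depth at least $d_i$. Unbiasedness, (4.2) and the Cauchy–Schwarz inequality give

$$q_iJ_i=\mathbf E\big[(Z'-Z)\,\mathbb I(A_i)\big]\le2\sqrt{K\,\mathbf P(A_i)}.$$

Equivalently,

$$\mathbf P(A_i)\ge\frac{q_i\eta}{4Ki}. \tag{4.4}$$

Let $m_i$ be the expected number of queries of depth at least $d_i$ among the first $J_i^3$ steps, under $\tau$. Given the seed and the original maps, each map is changed with probability at most $2q_i$. Therefore

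$$\mathbf P(A_i)\le2q_im_i+\mathbf P_\tau(T>J_i^3)\le2q_im_i+KJ_i^{-3}.$$

Comparison with (4.4) yields

$$m_i\ge\frac{\eta}{8Ki}-\frac{Ki}{2\eta J_i},$$

so that $\sum_im_i=\infty$.

On the other hand, $J_i^3=d_{i+1}/4$, and hence

$$m_i\le\frac{d_i}4\,\mathbf P_\tau(F_i)+\sum_{d_i/4<n\le d_{i+1}/4}\mathbf P_\tau(T\ge n).$$

The ranges of $n$ are disjoint. By (4.3),

$$\sum_im_i\le\sum_id_i\,\mathbf P_\tau(F_i)+\mathbf E_\tau T<\infty.$$

This contradiction gives the converse to Theorem 2.

**Theorem 3.** *The chains (4.1) satisfy (2.1) with $a=1/2$ and $\kappa=1$, and satisfy (3.1) with $\gamma=1$ and a common bound. Their time averages over $n$ steps have mean square error at most $2/n$. Nevertheless, every algorithm that is unbiased for $\pi f$ on all of these chains has infinite variance or infinite expected cost on at least one of them.*

For these chains, every 1-Lipschitz function has one-step variance at most 1. They thus satisfy the assumptions under which Papp and Power (2026) analyze time averages, and they come with a coupling that contracts in the first moment. Theorem 3 shows that these assumptions alone cannot guarantee a square root estimator.

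## 5. A Lower Bound without Access to the Metric

The estimators of Sections 2 and 3 evaluate $\rho$. In the work of Glynn and Rhee, the metric enters only the analysis, so it suffices that a suitable metric exists. Call an algorithm *blind* if it has no access to $\rho$.

Suppose that $p\ge1$, that $\mathbf E\rho^p(\varphi(x),x)<\infty$, and that

$$\mathbf E\rho^p(\varphi(y),\varphi(z))\le b\,\rho^p(y,z)\qquad\text{for some } b<1. \tag{5.1}$$

Then $\|f(X_k)-f(\tilde X_{k-1})\|_p$ decays geometrically. By Minkowski's inequality, the Glynn–Rhee estimator with $\mathbf P(N\ge k)=k^{-2}$ has a finite $p$th moment, and its expected cost is finite. We show that no blind algorithm can guarantee a higher moment at finite expected cost.

Fix $r>p$ and put $L=2^{1/p}$. Choose $\delta\in(0,1)$ and $A<L$ with

$$(1-\delta)A>2^{1/r}. \tag{5.2}$$

Let $S$ consist of the pairs $(u,i)$, where $u$ is a finite binary word and $i\in\{0,1\}$. Put $x=(\emptyset,0)$ and $f(u,i)=iA^{|u|}$. The unknown parameter is a set $M$ of nonempty words that contains at most one word of each length.

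With probability $\delta$, the map $\varphi$ sends every state to $x$. Otherwise it draws a fair bit $\xi$ and appends it to the word:

$$\varphi(u,i)=\big(u\xi,\ \mathbb I(u\xi\in M)\big).$$

In equilibrium, the word has length $k$ with probability $\delta(1-\delta)^k$, and it is uniform given its length. Hence

$$\pi f=\delta\sum_{w\in M}\Big(\frac{(1-\delta)A}2\Big)^{|w|}. \tag{5.3}$$

Write $u\prec w$ if $u$ is a proper prefix of $w$, and define

$$H(u,i)=1+iA^{|u|}+\sum_{w\in M:\,u\prec w}A^{|w|}L^{|u|-|w|}.$$

The sum is finite because $A<L$. Set $\rho_M(y,z)=H(y)+H(z)$ for $y\ne z$. This is a complete separable metric, and $f$ is 1-Lipschitz because $0\le f\le H$.

When $\varphi$ is not the constant map,

$$H(\varphi(u,i))=1+\sum_{w\in M:\,u\prec w}A^{|w|}L^{|u|-|w|}\cdot L\,\mathbb I(u\xi\preceq w).$$

Each factor $L\,\mathbb I(u\xi\preceq w)$ is at most 2 and has conditional $L^p$ norm 1. Thus $H(\varphi(y))$ is at most $2H(y)$ and, by Minkowski's inequality, has conditional $L^p$ norm at most $H(y)$. It follows that every map is 2-Lipschitz and that (5.1) holds with $b=1-\delta$. Also, $\rho_M(\varphi(x),x)\le3/(1-A/L)$. Theorem 1 therefore applies, with constants that do not depend on $M$.

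A blind algorithm must follow the same rules for every $M$. Suppose that it is unbiased and that $\mathbf E_M(|Z|^r+T)<\infty$ for all $M$. The parameter set is a product of finite sets, one for each word length, and is compact in the product topology. A terminating run involves only finitely many words, so it is unchanged under all sufficiently nearby parameters. By Fatou's lemma, $\mathbf E_M(|Z|^r+T)$ is lower semicontinuous in $M$. By Baire's theorem, it is bounded by some $K$ on a cylinder that prescribes $M$ only up to some length $k_0$.

Take the $M$ in this cylinder that has no longer words, and let $k>k_0$. Each step returns one word. Hence some word $w$ of length $k$ is returned during the run with probability at most $K2^{-k}$. The runs under $M$ and $M\cup\{w\}$ coincide unless $w$ is returned. By (5.3) and Hölder's inequality,

$$\delta\Big(\frac{(1-\delta)A}2\Big)^k\le2K^{1/r}\big(K2^{-k}\big)^{1-1/r}.$$

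For large $k$, this contradicts (5.2).

The same comparison applies to biased algorithms. Suppose that $T\le c$, where $c\ge1$, and choose $k$ with $2c\le2^k<4c$. For some $w$ of length $k$, the runs under $M=\emptyset$ and $M=\{w\}$ coincide with probability at least $1/2$. By (5.2) and (5.3), the two values of $\pi f$ differ by at least $(\delta/4)c^{-(1-1/r)}$. When the runs coincide, their common output misses one of these values by at least half that amount. We collect these conclusions.

**Theorem 4.** *Let $1\le p<r<\infty$. There is a family of chains on a countable set, with common $x$ and $f$, each of which admits a complete metric for which (5.1) holds, $f$ is 1-Lipschitz, every map is 2-Lipschitz, and $\rho(\varphi(x),x)$ is bounded. For this family:*

*(a) With access to the metric, Theorem 1 gives square root estimators with uniformly bounded variance and expected cost.*

*(b) A blind algorithm that is unbiased and has finite expected cost on every member has $\mathbf E|Z|^r=\infty$ on some member.*

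*(c) There is a constant $\delta>0$ such that, for every $c\ge1$, every blind algorithm using at most $c$ steps has error at least $(\delta/8)c^{-(1-1/r)}$ with probability at least $1/4$ on some member.*

Taking $p<r=2$ in part (b) shows that the exponent in (1.1) is the best possible for blind algorithms.

## 6. An Example with Infinite Equilibrium Variance

Consider the ARCH(1) variance recursion

$$X_{n+1}=1+A_{n+1}X_n,\qquad A_n=0.9\,\zeta_n^2,$$

where the $\zeta_n$ are iid standard normal. Take $x=0$, $f(y)=y$ and the Euclidean metric. Then $a=0.9$, $v=1.62$ and $\pi f=10$.

Since $\mathbf EA_1^2=2.43$, condition (1.1) fails. The Glynn–Rhee differences are the nonnegative products $A_2\cdots A_k$, whose second moments are $2.43^{k-1}$. Their estimator therefore has infinite variance for every admissible distribution of $N$.

Perfect samples would not restore the square root rate. By the theorem of Kesten (1973) and Goldie (1991), $\mathbf P(X_\infty>t)$ is asymptotic to a positive multiple of $t^{-\alpha}$, where $\alpha\approx1.15$ solves $\mathbf EA_1^\alpha=1$. An average of $n$ perfect samples has error of order $n^{-(1-1/\alpha)}\approx n^{-0.13}$.

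For the estimator (2.4), $\Delta_k(f)$ is a product of $k-1$ independent copies of $\bar A$, the average of $m$ multipliers. Hence

$$Z\stackrel{\mathcal D}=1+\beta^{-1}\chi\,\bar A\,Z',$$

where $\chi$ is Bernoulli$(\beta)$, $Z'$ is a copy of $Z$, and $\chi,\bar A,Z'$ are independent. Since $\mathbf E\bar A^2=\beta^2$, we get $\mathbf EZ^2=19+\beta\,\mathbf EZ^2$. For every $m\ge9$, we have $\beta<1$ and

$$\operatorname{var}Z=\frac{19}{1-\beta}-100,\qquad\mathbf ET=1+\frac{2m\beta}{1-\beta}.$$

With $m=18$, this gives an unbiased estimator with variance about 270, at an expected cost of about 667 map evaluations.
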